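# THE EXACT CONVERGENCE RADIUS OF THE CANONICAL KUHN–TUCKER HOMOTOPY FOR CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest probability-one homotopy for the Kuhn–Tucker conditions, built from Mangasarian's cubic complementarity function, has been used successfully in engineering, but Watson found that it can diverge on a one-variable convex program. This paper determines how much infeasibility it tolerates. Consider any $C^3$ convex program with a Slater-type constraint qualification and a nonempty bounded solution set, and take positive starting multipliers. The homotopy converges from almost every start at distance less than $2/\sqrt3$ from the feasible set. The constant is best possible: on Watson's example every other start fails. If the cubes are replaced by $p$th powers, the radius is infinite for $2<p<3$ and zero for $p>3$. For this map, and for the constrained maps that Watson proved convergent, boundedness of the solution set can be dropped when the data are real analytic. It cannot be dropped for $C^\infty$ data.

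**Key words.** convex programming, probability-one homotopy, complementarity function, convergence radius, counterexample

**AMS subject classifications.** 65H20, 65K05, 90C25

## 1. Introduction.

A homotopy method for the program

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1.1}$$

writes the Kuhn–Tucker conditions as equations and deforms a trivial system into them. The most obvious deformation is the *canonical map*

$$\rho_a(\lambda,x,u)=\lambda\begin{pmatrix}\nabla f(x)+\sum_i u_i\nabla g_i(x)\\ \big(\varphi(-g_i(x),u_i)\big)_{i=1}^m\end{pmatrix}+(1-\lambda)\begin{pmatrix}x-x^0\\ u-u^0\end{pmatrix}, \tag{1.2}$$

where $a=(x^0,u^0)$ is a random start and $\varphi$ is Mangasarian's function [7]

$$\varphi_3(s,u)=s^3+u^3-|s-u|^3 .$$

For linear constraints this is the map (5.6) of Watson [11]. He notes its success on difficult engineering problems [12], and then shows numerically that it can fail on

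$$\min \tfrac12x^2\quad\text{subject to}\quad 1-x\le0. \tag{1.3}$$

The zero curve from $a=(-1,0.1)$ is unbounded. The curve from $a=(0,-1)$ reaches the solution, which he attributes to luck. He therefore replaces (1.2) by a map with relaxed constraints, and proves that this map converges on convex programs with a bounded feasible set and a constraint qualification. When (1.2) itself converges is left undetermined.

The purpose of this paper is to show that the worst case is governed by a universal constant. On a convex program with a constraint qualification and a nonempty bounded solution set, (1.2) converges for almost all $a$ with $u^0>0$ and $x^0$ at distance less than $2/\sqrt3\approx1.155$ from the feasible set. The constant does not depend on the dimension, the number of constraints, the objective, or the scaling of $f$ and $g$. Watson's two starts are at distances $2$ and $1$.

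No larger constant works, and (1.3) is an extremal example. Nor is failure rare. On every linear or quadratic program over a polytope, the map fails once $x^0$ is far enough away, for any given $u^0>0$. The cause is the exponent $3$. With any exponent strictly between $2$ and $3$, the map is still $C^2$ and the restriction on $x^0$ disappears.

A second question concerns boundedness. The unconstrained theorem [11, Theorem 3.1] needs only the existence of a minimizer, whereas the constrained theorems [11, Theorems 4.4, 5.1, 6.1] assume a bounded solution set or feasible set. It is shown here that existence can replace these assumptions for real analytic data, but not for $C^\infty$ data.

The closest earlier work, besides [11], concerns other maps. Lin, Yu, and Feng [5] treat convex programs by a combined homotopy started in the interior, and Xu, Yu, and Feng [13] extend that approach to unbounded sets. Billups and Watson [1] give sufficient conditions for convergence of homotopies based on smoothed reformulations of mixed complementarity problems. I know of no earlier sharp condition on the start for (1.2). The convexity estimate used below descends from the proof of [11, Theorem 3.1]. Analyticity is used in the manner of Rockafellar [10] and of Monteiro and Zhou [8]. Smooth convex examples with oscillating central or Tikhonov paths appear in [2], [4]. In the example given here the curves instead escape to infinity, whatever the random parameters.

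Background is collected in §2. The convergence theorem is proved in §3, and its sharpness in §4. Section 5 treats arbitrary polytopes, and §6 unbounded solution sets.

## 2. Background and notation.

Let $E^n$ be Euclidean $n$-space. Vector inequalities are componentwise. In (1.1), $f:E^n\to E$ and $g:E^n\to E^m$ are $C^3$. Write $S$ for the feasible set, $X^*$ for the solution set, and $f^*$ for the optimal value. For convex $g$ the constraint qualification used is

> **(CQ)** Some $\hat x\in S$ has $g_i(\hat x)<0$ for every nonaffine $g_i$.

This holds for every feasible linear system. It also follows from the Arrow–Hurwicz–Uzawa qualification [6] assumed in [11], by taking a short step in the direction that qualification provides.

The following result is due to Chow, Mallet-Paret, and Yorke [3]; see also [11, Lemmas 2.1–2.3].

**Lemma 2.1.** *Let $\rho_a(\lambda,z)\in E^N$ be $C^2$ in $(a,\lambda,z)$, for $a$ in an open set, $0\le\lambda\le1$, and $z\in E^N$. Suppose that its Jacobian with respect to $(a,\lambda,z)$ has rank $N$ at each zero with $\lambda<1$, and that each $\rho_a(0,\cdot)$ has exactly one zero $z^0$, which is nonsingular. Then for almost all $a$ a smooth zero curve $\gamma$ of $\rho_a$ issues from $(0,z^0)$, and $D\rho_a$ has full rank along it. If $\gamma$ is bounded, it has an accumulation point with $\lambda=1$.*

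Say that the map *converges at $a$* if this curve exists and is bounded. Say that it *fails at $a$* if no connected set of zeros of $\rho_a$ with $0\le\lambda\le1$ joins $(0,z^0)$ to the hyperplane $\lambda=1$.

Call $\varphi:E^2\to E$ *admissible* if it has the following properties.

- **(A1)** $\varphi$ is $C^2$, and $\varphi(s,u)$ has the same sign (positive, zero, or negative) as $\min\{s,u\}$.
- **(A2)** For each $\eta>0$ there is $c_\eta>0$ such that $|\varphi(s,u)|\ge c_\eta|\min\{s,u\}|$ whenever $\max\{|s|,|u|\}\ge\eta$.
- **(A3)** For $r,u>0$, the quantity $|\varphi(-r,u)|$ is nondecreasing in $r$, and $\Lambda(r)=\lim_{u\to\infty}|\varphi(-r,u)|/u^2$ exists in $[0,\infty]$.

By (A2), $\varphi(s_k,u_k)\to0$ implies $\min\{s_k,u_k\}\to0$. Define

$$L_\varphi=\sup_{r>0}\frac{\Lambda(r)}r,\qquad R_\varphi=\frac2{\sqrt{L_\varphi}}\in[0,\infty]. \tag{2.1}$$

The main examples belong to Mangasarian's family [7]:

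$$\varphi_p(s,u)=\theta(s)+\theta(u)-|s-u|^p,\qquad \theta(r)=\operatorname{sign}(r)|r|^p .$$

**Lemma 2.2.** *For $p>2$ the function $\varphi_p$ is admissible, and*

$$|\varphi_p(s,u)|\ge\big(\tfrac12\max\{|s|,|u|\}\big)^{p-1}\,|\min\{s,u\}|. \tag{2.2}$$

*Moreover $R_{\varphi_p}$ equals $\infty$ for $p<3$, $2/\sqrt3$ for $p=3$, and $0$ for $p>3$.*

*Proof.* The function is $C^2$ because $p>2$. By symmetry assume $u\le s$, so that

$$\varphi_p(s,u)=\theta(u)+\big[\theta(s)-\theta(s-u)\big].$$

Both terms have the sign of $u$, which gives (A1).

Put $\eta=\max\{|s|,|u|\}$. If $|u|\ge\eta/2$, the first term gives (2.2). Otherwise $s=\eta$ and $s-u\ge\eta/2$, and the mean value theorem applied to the second term gives (2.2). Thus (A2) holds.

Finally, $|\varphi_p(-r,u)|=(u+r)^p-u^p+r^p$ increases with $r$ and is asymptotic to $pr\,u^{p-1}$ as $u\to\infty$. So $\Lambda(r)$ is $0$, $3r$, or $\infty$ in the three cases. □

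For admissible $\varphi$, Lemma 2.1 applies to (1.2), since $D_a\rho_a=-(1-\lambda)I$. The zeros at $\lambda=1$ are the Kuhn–Tucker pairs. For $0<\lambda<1$ put $t=\lambda/(1-\lambda)$. The zeros are then described by

$$t\Big(\nabla f(x)+\sum_iu_i\nabla g_i(x)\Big)+x-x^0=0, \tag{2.3}$$

$$t\,\varphi(-g_i(x),u_i)+u_i-u_i^0=0,\qquad i=1,\dots,m. \tag{2.4}$$

Suppose that $\varphi=\varphi_3$, $u^0>0$, and $r=g_i(x)>0$. Then (2.4) gives $u_i>u_i^0$ and

$$t\,(3u_i^2r+3u_ir^2+2r^3)=u_i-u_i^0<u_i .$$

In this case, therefore, every violated constraint satisfies

$$t\,u_i\,g_i(x)<\tfrac13,\qquad t\,g_i(x)^2<\tfrac13. \tag{2.5}$$

## 3. General convex optimization.

Throughout this section $f$ and $g$ are convex, (CQ) holds, $\varphi$ is admissible, and $x^0$ is fixed. The estimates will be needed for a second map in §6, so the properties they use are listed first.

A set $T$ of triples $(t,x,u)$ with $t>0$ is *controlled* if there is $B\ge0$ such that every triple satisfies (2.3) and, for each $i$:

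- **(P1)** $u_i\ge-B$, and $u_i\ge0$ if $g_i$ is not affine.
- **(P2)** If $u_i>B$, then $g_i(x)>0$.
- **(P3)** $t|\varphi(s_i,u_i)|\le B+|u_i|$ for some $s_i$ with $|s_i+g_i(x)|\le B/t$.

The letter $C$ denotes constants that do not depend on the triple.

**Lemma 3.1.** *Let $T$ be controlled. For every triple in $T$ and every $y\in E^n$,*

$$t\Big[f(x)-f(y)+\sum_iu_i\big(g_i(x)-g_i(y)\big)\Big]+(x-x^0)\cdot(x-y)\le0. \tag{3.1}$$

*For each fixed $y\in S$ there is $C$ such that, on $T$,*

$$\sum_{i:\,u_i>B}t\,u_i\,g_i(x)+(x-x^0)\cdot(x-y)\le Ct\,(1+\|x\|). \tag{3.2}$$

*Each term of the sum in (3.2) is positive.*

*Proof.* By (P1) the function $f+\sum u_ig_i$ is convex. Its gradient at $x$ is $-(x-x^0)/t$, and (3.1) is the gradient inequality.

Each of $f,g_1,\dots,g_m$ is at least $-C(1+\|x\|)$, and an affine $g_i$ is also at most $C(1+\|x\|)$. Hence $f(x)-f(y)$ and the terms $u_i(g_i(x)-g_i(y))$ with $|u_i|\le B$ are at least $-C(1+\|x\|)$. For the remaining indices, $-u_ig_i(y)\ge0$. This gives (3.2), and positivity follows from (P2). □

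**Lemma 3.2.** *Let $T$ be controlled and $X^*\ne\emptyset$. Suppose either that $X^*$ is bounded, or that $f,g$ are real analytic on $E^n$ and $u\ge0$ on $T$. Then $x$ is bounded on $T$.*

*Proof.* Suppose $(t_k,x^k,u^k)\in T$ and $\|x^k\|\to\infty$. Then $t_k\to\infty$ by (3.2).

If $u_i^k$ is bounded along a subsequence, (P3) gives $\min\{s_i^k,u_i^k\}\to0$ there. Along a further subsequence, either $s_i^k\to0$ or $s_i^k\ge\eta>0$. In the latter case the minimum is eventually $u_i^k$, and (A2) and (P3) bound $t_ku_i^k$. So we may assume that each index $i$ has one of three types:

- *Type 1:* $u_i^k\to\infty$ and $g_i(x^k)>0$.
- *Type 2:* $u_i^k$ has a finite nonnegative limit and $g_i(x^k)\to0$.
- *Type 3:* $t_ku_i^k$ is bounded and $-C(1+\|x^k\|)\le g_i(x^k)<0$.

Let $I$ be the set of indices of type 1.

*Step 1: the points $x^k$ are asymptotically feasible and optimal.* Take $y\in X^*$ in (3.1). The type 3 terms and the quadratic term together are at least

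$$(x^k-x^0)\cdot(x^k-y)-C(1+\|x^k\|),$$

which is bounded below. After division by $t_k$, the type 2 terms have nonnegative limits. Therefore

$$f(x^k)-f^*+\sum_{i\in I}u_i^kg_i(x^k)\le o(1). \tag{3.3}$$

By (CQ) and [9, Theorem 28.2], there is $u^*\ge0$ with $f+\sum u_i^*g_i\ge f^*$ on $E^n$. Hence

$$f^*-f(x^k)\le\sum_{i\in I}u_i^*g_i(x^k)+o(1).$$

Adding this to (3.3) gives $\sum_{i\in I}(u_i^k-u_i^*)g_i(x^k)\le o(1)$, so $g_i(x^k)\to0$ for $i\in I$. Also $\limsup f(x^k)\le f^*$ by (3.3). Thus $e(x^k)\to0$, where

$$e=\max\{0,\ f-f^*,\ g_1,\dots,g_m\}.$$

*Step 2: bounded $X^*$.* The convex function $e$ has the nonempty bounded level set $X^*$, so all its level sets are bounded [9, Corollary 8.7.1]. This contradicts $\|x^k\|\to\infty$.

*Step 3: analytic data.* Choose $y$ in the relative interior of $X^*$, and let $y+V$ be the affine hull of $X^*$. Put $J=\{i: g_i(y)=0\}$. For $i\in J$, the convex function $g_i$ attains its maximum over $X^*$ at $y$, so it vanishes on $X^*$.

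By analyticity, $f$ and these $g_i$ are constant on $y+V$. A finite convex function that is constant on one line is constant on each parallel line [9, §8]. So $f$ and the $g_i$, $i\in J$, are invariant under translation by $V$.

Let $y^k$ be the orthogonal projection of $x^k$ on $y+V^\perp$, and let

$$e_0=\max\{0,\ f-f^*,\ g_i\ (i\in J)\}.$$

Then $e_0(y^k)=e_0(x^k)\to0$. On $y+V^\perp$ the function $e_0$ vanishes only at $y$. Indeed, if $z$ were another zero, the points of the segment $[y,z]$ near $y$ would lie in $X^*\subset y+V$. Convexity of $e_0$ now gives $y^k\to y$.

Apply (3.1) with $y^k$ in place of $y$. The terms involving $f$ and the indices in $J$ vanish. If $i\notin J$ has type 1 or 2, its term is eventually nonnegative, because $u_i^k\ge0$ and $g_i(x^k)-g_i(y^k)\to-g_i(y)>0$. Estimating the type 3 terms as before leaves

$$(x^k-x^0)\cdot(x^k-y^k)\le C(1+\|x^k\|),$$

which contradicts $\|x^k\|\to\infty$. □

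**Lemma 3.3.** *If $T$ is controlled and $x$ is bounded on $T$, then $\min\{t,1\}\,u$ is bounded on $T$.*

*Proof.* Put $v=\min\{t,1\}u$. By (2.3), $\sum v_i\nabla g_i(x)$ is bounded on $T$. Suppose $\|v^k\|\to\infty$, and pass to a subsequence with $x^k\to\bar x$ and $v^k/\|v^k\|\to\bar v\ne0$.

By (P1), $\bar v\ge0$. The convex function $h=\sum\bar v_ig_i$ has zero gradient at $\bar x$, so $\bar x$ minimizes it. By (P2), $h(x^k)>0$ for large $k$. With $\hat x$ from (CQ),

$$0\le h(\bar x)\le h(\hat x)\le0.$$

Hence $\bar v_i=0$ for every nonaffine $g_i$. Then $h$ is affine with minimum value zero, so $h\equiv0$. This contradicts $h(x^k)>0$. □

The only remaining danger is that $u$ becomes unbounded while $\lambda$ returns to $0$.

**Theorem 3.1.** *Let $\varphi$ be admissible, and let $f,g$ be $C^3$ convex functions satisfying (CQ), with $X^*\ne\emptyset$. Assume one of the following:*

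1. *$X^*$ is bounded, and $u_i^0>0$ for each nonaffine $g_i$.*
2. *$f$ and $g$ are real analytic on $E^n$, and $u^0>0$.*

*If $\operatorname{dist}(x^0,S)<R_\varphi$, the zeros of (1.2) with $0\le\lambda<1$ form a bounded set. Consequently the map converges at almost every such $a=(x^0,u^0)$, and each accumulation point $(1,\bar x,\bar u)$ of $\gamma$ has $\bar x\in X^*$.*

*Proof.* The only zero with $\lambda=0$ is $a$. Let $T$ be the set of solutions of (2.3)–(2.4) with $t>0$, and let $B=\|u^0\|_\infty$.

If $u_i<\min\{0,u_i^0\}$, the left side of (2.4) is negative. This proves (P1). If $u_i>B$, then (2.4) forces $\varphi(-g_i(x),u_i)<0$, which proves (P2). Property (P3) holds with $s_i=-g_i(x)$. By Lemmas 3.2 and 3.3, $x$ and $\min\{t,1\}u$ are bounded on $T$.

Suppose that $u$ is unbounded. Then there are an index $j$ and a sequence in $T$ with

$$u_j^k\to\infty,\qquad t_k\to0,\qquad x^k\to\bar x,\qquad t_ku_j^k\to w<\infty .$$

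Here $g_j(x^k)>0$ eventually. Put $\bar r=g_j(\bar x)\ge0$. Dividing (2.4) by $u_j^k$ gives

$$t_ku_j^k\cdot\frac{|\varphi(-g_j(x^k),u_j^k)|}{(u_j^k)^2}=1-\frac{u_j^0}{u_j^k}\longrightarrow1 .$$

The hypothesis on $x^0$ implies $L_\varphi<\infty$. By (A3), $1\le w\Lambda(r)\le wL_\varphi r$ for every $r>\bar r$. Therefore

$$L_\varphi\,w\,\bar r\ge1. \tag{3.4}$$

Let $y$ be the point of $S$ nearest to $x^0$, and put $d=\|x^0-y\|$. Keeping only the $j$th term of the sum in (3.2) and passing to the limit yields

$$w\bar r\le-(\bar x-x^0)\cdot(\bar x-y)=\frac{d^2}4-\Big\|\bar x-\frac{x^0+y}2\Big\|^2\le\frac{d^2}4. \tag{3.5}$$

Thus $L_\varphi d^2\ge4$, contrary to $d<R_\varphi$. The zero set is bounded, and Lemma 2.1 completes the proof. □

The origin of the constant is visible in (3.4) and (3.5). For the cubic, a diverging multiplier makes $tu_jg_j$ approach $1/3$, while convexity allows at most $d^2/4$. Equality in (3.5) requires $\bar x$ to be midway between $x^0$ and $S$, which shows where to look for an obstruction.

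The theorem also gives two repairs of (1.2) that do not relax the constraints. Replacing $\varphi_3$ by $\varepsilon\varphi_3$, with $\varepsilon>0$, changes the radius to $2/\sqrt{3\varepsilon}$. Replacing it by $\varphi_{5/2}$ makes the radius infinite.

## 4. Optimization with a single constraint.

Let $m=1$ and $\sigma>0$. Call $g$ a *distance constraint of slope $\sigma$* if $S$ is nonempty, compact, and convex, and $g=\sigma\operatorname{dist}(\cdot,S)$ outside $S$.

For an example, fix an even convex $C^\infty$ function $\zeta$ that is constant near $0$ and equals $|r|$ for $|r|\ge1/2$. Such a function is obtained by mollifying $\max\{|r|,1/4\}$. Then

$$g(x)=\sigma\big(\zeta(\|x\|)-1\big) \tag{4.1}$$

is a convex $C^\infty$ distance constraint for the unit ball, and it satisfies (CQ).

**Theorem 4.1.** *Let $\varphi$ be admissible and $R_\varphi<d<\infty$. There is $\sigma>0$ with the following property. For every distance constraint of slope $\sigma$ and every objective $f$, there is $U\ge0$ such that (1.2) fails at every $a$ with*

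$$\operatorname{dist}(x^0,S)\ge d,\qquad u^0>U .$$

*For $\varphi=\varphi_3$ this holds with $d=2/\sqrt3$ and every $\sigma>0$.*

*Proof.* By (2.1) there are $r>0$ and $U_0\ge0$ such that

$$|\varphi(-r,u)|\ge 4ru^2/d^2\qquad\text{for }u>U_0. \tag{4.2}$$

For $\varphi_3$ and $d=2/\sqrt3$, this holds for every $r>0$ with $U_0=0$. Set

$$\sigma=2r/d,\qquad W=\{x:\operatorname{dist}(x,S)=d/2\},\qquad U=\max\Big\{U_0,\ \frac1\sigma\max_W\|\nabla f\|\Big\}.$$

Suppose $(\lambda,x,u)$ is a zero with $x\in W$. Since $x\neq x^0$ and $x\notin S$, we have $0<\lambda<1$. Also $g(x)=r$ and $\|\nabla g(x)\|=\sigma$. Equation (2.4) gives $u>u^0$ and $t=(u-u^0)/|\varphi(-r,u)|$. By (2.3) and (4.2),

$$\|x-x^0\|\le t\,(\sigma u^0+\sigma u)=\frac{\sigma\big(u^2-(u^0)^2\big)}{|\varphi(-r,u)|}<\frac{\sigma d^2}{4r}=\frac d2 .$$

This contradicts $\operatorname{dist}(x^0,S)\ge d$. So no zero has $x\in W$. Since $W$ separates $x^0$ from $S$, the map fails. □

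**Corollary 4.1.** *If $R_\varphi<\infty$, convergence at almost every start in Theorem 3.1 becomes false when $R_\varphi$ is replaced by any larger number. This is so in every dimension.*

*Proof.* Given $R>R_\varphi$, choose $d\in(R_\varphi,R)$. Apply Theorem 4.1 to (4.1) and any $C^3$ convex objective. The map fails on the nonempty open set where $d<\operatorname{dist}(x^0,S)<R$ and $u^0>U$. □

For Watson's example the multiplier need not be large.

**Corollary 4.2.** *For problem (1.3), the map (1.2) with $\varphi=\varphi_3$ converges at almost every $(x^0,u^0)$ with $x^0>1-2/\sqrt3$. It fails at every $(x^0,u^0)$ with $x^0\le1-2/\sqrt3$ and $u^0>0$.*

*Proof.* The first statement is case 1 of Theorem 3.1. For the second, suppose a zero has $x=1-1/\sqrt3$. Then $0<\lambda<1$, $x>0$, and $g(x)=1/\sqrt3$. By (2.3) and (2.5),

$$\frac1{\sqrt3}\le x-x^0=t(u-x)<tu<\frac1{3g(x)}=\frac1{\sqrt3},$$

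which is impossible. This value of $x$ separates $x^0$ from $S$. □

In particular, the failure computed in [11] at $(-1,0.1)$ cannot be avoided by choosing another positive $u^0$. At the successful start $(0,-1)$, Theorem 3.1 guarantees a bounded zero set.

## 5. Linearly constrained optimization.

With several constraints, the terms $tu_i\nabla g_i$ can reinforce one another, and the preceding argument does not apply. Nevertheless no polytope makes the cubic map globally convergent for a linear or quadratic objective. Convexity of $f$ is not needed here.

**Theorem 5.1.** *Let $g(x)=Ax-b$ with $S$ nonempty and bounded, and suppose $\|\nabla f(x)\|\le M(1+\|x\|^2)$ on $E^n$. There is $D$, depending only on $A$, $b$, and $M$, such that (1.2) with $\varphi=\varphi_3$ fails whenever*

$$u^0>0,\qquad \|x^0\|\ge D\big(1+\|u^0\|_\infty^{1/2}\big).$$

*In that case $\|x-x^0\|<D$ on the entire component of the zero set that contains the start.*

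*Proof.* Since $S$ is nonempty and bounded, $Ax\le0$ only for $x=0$. So there are $c>0$ and $r_0\ge1$ with

$$\max_ig_i(x)\ge c\|x\|\qquad\text{for }\|x\|\ge r_0 .$$

Put $B=\|u^0\|_\infty$ and $r_1=r_0+\sqrt B/c$. Consider a zero with $\|x\|\ge r_1$. It has $\lambda<1$, because $x\notin S$. Suppose $\lambda>0$. The second inequality in (2.5) gives $t<1/(3c^2\|x\|^2)$, so

$$t\|\nabla f(x)\|\le M/c^2,\qquad tB<1 .$$

Let $J=\{i: tu_i>1\}$, and let $P_J$ be the orthogonal projection on the span of the rows $A_{i\cdot}$, $i\in J$. For $i\in J$ we have $u_i>B$, so $0<g_i(x)<1/3$ by (2.4) and (2.5). Hence $\|P_Jx\|$ is bounded by a constant depending only on $A$ and $b$.

For $i\notin J$ we have $0\le tu_i\le1$. Applying $I-P_J$ to (2.3) therefore gives

$$\|(I-P_J)(x-x^0)\|\le M/c^2+\sum_i\|A_{i\cdot}\| .$$

Together these estimates show that

$$\|x-(I-P_J)x^0\|\le C_1, \tag{5.1}$$

where $C_1$ depends only on $A,b,M$. At $\lambda=0$, (5.1) holds with $J=\emptyset$.

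There are $2^m$ choices of $J$. Thus, over all zeros with $\|x\|\ge r_1$, the values of $\|x-x^0\|$ lie in $2^m$ intervals of length $2C_1$. They miss some $\delta\in(0,D_0)$, where $D_0=2^{m+1}C_1+1$.

If $\|x^0\|\ge r_1+D_0$, the ball $\|x-x^0\|\le\delta$ lies in the region $\|x\|\ge r_1$. It contains no feasible point, and no zero has $x$ on its boundary. So on the component of the start, $x$ stays inside this ball. Take $D=\max\{r_0+D_0,\ 1/c\}$. □

## 6. Convex programs with unbounded solution sets.

Watson proves convergence for two constrained convex maps. For the constraints $x\ge0$ he uses the *orthant map* [11, (4.5)], with components

$$\lambda\,\varphi_3\big(x_i,\partial_if(x)\big)+(1-\lambda)(x_i-a_i). \tag{6.1}$$

For general constraints he uses the *relaxed map* [11, (6.6)–(6.7)]. Its first block is that of (1.2), and its second block has components

$$\varphi_3\big((1-\lambda)b_i^0-g_i(x),\,u_i\big)-(1-\lambda)c_i^0. \tag{6.2}$$

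Its parameters are required to satisfy

$$b^0>0,\qquad g(x^0)<b^0,\qquad c^0>0. \tag{6.3}$$

Both maps satisfy the hypotheses of Lemma 2.1, and the verification in [11] does not use boundedness. His convergence theorem for (6.1) assumes that $X^*$ is bounded and $a$ is small. Those for the relaxed map assume that $S$ is bounded. These assumptions can be weakened as follows.

**Theorem 6.1.** *Let $f,g$ be $C^3$ convex functions satisfying (CQ), with $X^*\ne\emptyset$. Suppose that $X^*$ is bounded or that $f,g$ are real analytic on $E^n$.*

1. *If $g(x)=-x$, the orthant map converges at almost every $a>0$.*
2. *The relaxed map converges at almost every $(x^0,b^0,c^0)$ satisfying (6.3).*

*Proof.* It suffices to bound the zeros with $0<\lambda<1$.

*Part 1.* By (A1), such a zero has $x>0$, and $\partial_if(x)$ has the same sign as $a_i-x_i$. Hence $\nabla f(x)\cdot(x-a)\le0$, and convexity gives $f(x)\le f(a)$.

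Suppose that zeros $x^k$ satisfy $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to z$. Then $z\ge0$ is a recession direction of a level set of $f$, so $f$ is nonincreasing in the direction $z$ [9, §8]. Thus $X^*$ contains a ray with direction $z$, which is impossible if $X^*$ is bounded.

If $f$ is analytic, it is constant on the line containing this ray, and so $\nabla f\cdot z\equiv0$. But for large $k$, each $i$ with $z_i>0$ has $x_i^k>a_i$, and hence $\partial_if(x^k)<0$. This is a contradiction.

*Part 2.* Put $s_i=(1-\lambda)b_i^0-g_i(x)$. At a zero, $\varphi_3(s_i,u_i)=(1-\lambda)c_i^0>0$, so $s_i>0$ and $u_i>0$. By (2.2),

$$\min\{s_i,u_i\}\le4(1-\lambda)c_i^0/u_i^2. \tag{6.4}$$

When $u_i$ exceeds a suitable constant, (6.4) forces $s_i<(1-\lambda)b_i^0$, that is, $g_i(x)>0$. Thus (P1) and (P2) hold for large $B$. So does (P3), since $1-\lambda\le1/t$. By Lemmas 3.2 and 3.3, $x$ and $\min\{t,1\}u$ are bounded.

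Suppose $\|u^k\|\to\infty$. Then $\lambda_k\to0$, and we may assume that each $u_i^k$ is bounded or tends to infinity. In the latter case (6.4) gives

$$g_i(x^k)-g_i(x^0)\to b_i^0-g_i(x^0)>0 .$$

Hence $\sum_iu_i^k\big(g_i(x^k)-g_i(x^0)\big)\to\infty$. By (3.1) with $y=x^0$, this sum is at most $f(x^0)-f(x^k)$, which is bounded. This is a contradiction. □

It remains to show that analyticity cannot be replaced by infinite differentiability in Theorems 3.1 and 6.1. With $\zeta$ from §4, define on $E^2$

$$N(x)=\sqrt{(1+x_1)^2+x_2^2},\qquad f(x)=\zeta\big(N(x)\big)-1-x_1. \tag{6.5}$$

This function is convex and $C^\infty$. For $x_1>-1/2$ it equals $N-1-x_1$, and

$$\partial_1f=-\frac{x_2^2}{N\,(N+1+x_1)},\qquad \partial_2f=\frac{x_2}N. \tag{6.6}$$

Its minimizers subject to $x\ge0$ form the ray $\{x_1\ge0,\ x_2=0\}$.

**Theorem 6.2.** *For the problem of minimizing (6.5) subject to $g(x)=-x\le0$, each of the following maps fails:*

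1. *the canonical map, for every admissible $\varphi$, every $x^0$, and every $u^0>0$;*
2. *the relaxed map, for all parameters satisfying (6.3);*
3. *the orthant map, for every $a>0$.*

*In each case, every sequence of zeros with $\lambda_k<1$ and $\lambda_k\to1$ has $\|x^k\|\to\infty$.*

*Proof.* An admissible $\varphi$ vanishes on both nonnegative half-axes, so its second-order Taylor polynomial at the origin has the form $\beta su$. Since $\varphi(r,r)>0>\varphi(-r,-r)$ for $r>0$, we have $\beta=0$. Thus

$$\varphi(s,u)=o(s^2+u^2)\qquad\text{as }(s,u)\to0. \tag{6.7}$$

Suppose a sequence of zeros has $t\to\infty$ with $x$ bounded, and omit the sequence index. In cases 1 and 2, (2.3) gives $u=\nabla f(x)+O(1/t)$. So in all cases a subsequence converges to a zero at $\lambda=1$. Along it $x$ tends to a point of the solution ray. Hence $x_2\to0$ and $\nabla f(x)\to0$, and in cases 1 and 2 also $u\to0$.

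The complementarity equation with index $2$ reads, in the three cases respectively,

$$t\,\varphi(x_2,u_2)=u_2^0-u_2,$$

$$t\,\varphi_3\big(x_2+(1-\lambda)b_2^0,\,u_2\big)=\lambda c_2^0,$$

$$t\,\varphi_3(x_2,\partial_2f)=a_2-x_2 .$$

Each right side has a positive limit. By (6.6), each argument on the left is $O(|x_2|+1/t)$. So (6.7) gives $t(x_2^2+t^{-2})\to\infty$. Therefore $tx_2^2\to\infty$, and (6.6) yields

$$t\,\partial_1f(x)\to-\infty .$$

In cases 1 and 2 we have $u_1\ge0$, so $x_1-x_1^0=t(u_1-\partial_1f)\to\infty$. In case 3, $\partial_1f\le0$ implies $x_1\ge a_1>0$, and (A2) gives

$$x_1-a_1=t\,|\varphi_3(x_1,\partial_1f)|\ge c_{a_1}\,t\,|\partial_1f|\to\infty .$$

Either conclusion contradicts the boundedness of $x$.

It follows that the zeros with $\lambda<1$ form a closed set. So do those with $\lambda=1$, and no connected set of zeros meets both. □

The two obstructions in this paper come from different parts of the complementarity function. The finite radius comes from the growth of $\varphi$ at infinity, and lowering the exponent removes it. The escape in Theorem 6.2 comes from the flatness (6.7) at the origin, which the sign condition and $C^2$ smoothness force on every admissible $\varphi$. The exact set of successful starts for an individual program with several constraints is not determined here.
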